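# Exact Conditioning of the $LDL^T$ Interior Point Equations for Degenerate Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the linear systems of the $LDL^T$ interior point method for semidefinite programming lose conditioning as the barrier parameter $\mu$ tends to zero along a feasible or infeasible central path. We assume linearly independent constraints, a nonzero right hand side, and an optimal primal-dual pair with zero gap. Strict complementarity, nondegeneracy and strict feasibility are not required. We (i) show that each pivot of the primal matrix and each eigenvalue of the Schur complement matrix behaves like a rational power of $\mu$, and characterize the exponents that occur together for every matrix size and number of constraints; (ii) deduce that the condition number of the Schur complement matrix grows like $\mu^{-\gamma}$, where the possible $\gamma$ are exactly $0$ and the rationals in $[1,2]$; and (iii) show that, after a fixed reordering, the triangular factors converge and the condition number of the lifted Newton system grows like $\mu^{-\kappa}$, where the possible $\kappa$ are exactly $0$, $1/2$ and the rationals in $[2/3,1]$.

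**Key words.** Semidefinite programming, $LDL^T$ factorization, central path, Schur complement, conditioning, strict complementarity.

**AMS subject classifications.** 90C22, 90C51, 65F35

## 1. Introduction

Consider the semidefinite program (SDP) and its dual

$$
\min\{C\bullet X:\ \mathcal A(X)=b,\ X\succeq0\},\qquad 
\max\{-b^T\lambda:\ S=C+\mathcal A^*(\lambda)\succeq0\},\tag{1}
$$

where $\mathcal A(X)=(A_1\bullet X,\dots,A_m\bullet X)$ and all matrices lie in the space $\mathbb S^n$ of real symmetric matrices. Fletcher [8] and Benson and Vanderbei [5] imposed semidefiniteness through the pivots $d_{[i]}$ of the factorization $X=LDL^T$, with $L$ unit lower triangular and $D=\operatorname{Diag}(d)$. Raghunathan and Biegler [16] developed this formulation into a primal-dual method with one multiplier $z_{[i]}>0$ for each pivot. Put

$$
\tilde A_k=L^TA_kL,\qquad D_{K[ij]}=d_{[\min(i,j)]},\qquad Z_{K[ij]}=z_{[\max(i,j)]},
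$$

and let $\tilde{\mathcal A}$ be the constraint map of the $\tilde A_k$. The Newton equations of [16] are equivalent to the *lifted system*

$$
\tilde{\mathcal A}^*(\Delta\lambda)-\Delta Z=R_d,\qquad
\tilde{\mathcal A}(\widetilde{\Delta X})=r_p,\qquad
Z_K\circ\widetilde{\Delta X}+D_K\circ\Delta Z=R_c ,\tag{2}
$$

whose operator on $\mathbb S^n\times\mathbb R^m\times\mathbb S^n$ we call $J$. Eliminating $\widetilde{\Delta X}$ and $\Delta Z$ leaves the *Schur complement matrix*

$$
M_{[kl]}=\sum_{i,j=1}^n\frac{D_{K[ij]}}{Z_{K[ij]}}\,\tilde A_{k[ij]}\tilde A_{l[ij]} .\tag{3}
$$

We write $J^\mu$ and $M^\mu$ for their values on the central path.

The conditioning theorem [16, Theorem 6.3] assumes a strictly complementary solution that is primal and dual nondegenerate in the sense of [1], with the $p$ positive pivots ordered first. It asserts that $J$ is nonsingular at the solution, that $\mu M^\mu$ has a limit of rank $p(p+1)/2$, and that $\operatorname{cond}(M^\mu)\ge c/\mu$ if $m>p(p+1)/2>0$. It builds on the analysis of Alizadeh, Haeberly and Overton [2]. For their Jacobian, the converse of the nonsingularity statement is due to Haeberly [9].

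The other descriptions of the spectrum that we know of also assume strict complementarity. The eigenvalues of the central path then have sizes $1$ and $\mu$ [13], and those of the Schur complement matrix have sizes $\mu^{-1}$, $1$ and $\mu$; see Toh and Kojima [22] and Toh [21]. Growth of the condition number like $\mu^{-2}$ is associated with degeneracy [17, 21]. Chiu and Zhang [6] obtain a well-conditioned reformulation without the nondegeneracy conditions of [1], but retain strict complementarity. Analyticity of the central path [10] and of Cholesky weighted paths [7] rests on the same assumption.

Without strict complementarity, Sturm [20] and Sremac, Woerdeman and Wolkowicz [19] bound rates of convergence through the singularity degree. Basu and Mohammad-Nezhad [3] and Mohammad-Nezhad, Sampourmahani and Terlaky [14] study Puiseux expansions of central paths. These works concern the path itself and do not identify the possible spectra of the Newton equations.

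### 1.1. Scope and contributions

We assume that the $A_k$ are linearly independent, that $b\ne0$, and that (1) has an optimal pair with zero gap. All results on growth are asymptotic as $\mu\downarrow0$ for fixed data.

Theorem 4.1 describes the whole spectrum. There are rational numbers $\beta_i$ and $\alpha_k$ such that the $i$th pivot behaves like $\mu^{\beta_i}$ and the $k$th largest eigenvalue of $M^\mu$ behaves like $\mu^{2\alpha_k-1}$. For every $n$ and $m$, two elementary conditions characterize the pairs $(\beta,\alpha)$ that occur. The theorem also gives a fixed orthonormal basis in which a diagonal scaling of $M^\mu$ has a positive definite limit.

It follows that $\operatorname{cond}(M^\mu)$ is either bounded or at least $c/\mu$, and that it is at least $c/\mu$ whenever $m>p(p+1)/2$, where $p$ is the rank of the primal limit. Thus the lower bound of [16] needs neither strict complementarity nor nondegeneracy. Every rational growth exponent between $1$ and $2$ occurs (Corollary 4.3). The eigenvalue estimates persist, up to constants, in wide neighborhoods of the path (Proposition 4.4).

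Theorem 5.3 treats the lifted system, after a fixed reordering of rows and columns. Its possible growth exponents are $0$, $1/2$ and the rationals in $[2/3,1]$. The same reordering makes the triangular factors converge, and without it they can diverge (Lemma 2.3 and Example 4.5). This answers the question on their limits raised in [16, Remark 5.1].

Two ideas are borrowed. Lemma 2.2 is a triangular version of Levelt's filtration by order of vanishing at a regular singular point [12]. The midpoint condition in Definition 3.3 is that of Reznick's mediated sets [18], and our examples adapt their use in conic representations of geometric means; see Wang [23].

### 1.2. Organization

In §2 we derive a normal form for the factorization along the path, and in §3 we study the limits of the scaled constraints. The Schur complement matrix is analyzed in §4 and the lifted system in §5. Conclusions are in §6.

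### 1.3. Notation

Entries of vectors and matrices carry bracketed subscripts. The symbols $\bullet$ and $\circ$ denote the trace inner product and the entrywise product, and $\|\cdot\|$ denotes the Euclidean or Frobenius norm. We set $\mathcal R=\operatorname{range}\mathcal A^*$ and $\mathcal N=\ker\mathcal A=\mathcal R^\perp$.

Limits are taken as $\mu\downarrow0$, and a prime denotes $d/d\mu$. We write $f\lesssim g$ if $f\le cg$ for small $\mu$, with $c$ independent of $\mu$. A positive function $f$ has *order* $a$ if $f(\mu)/\mu^a$ has a finite positive limit. For diagonal $B$, the matrix $\mu^B$ is diagonal with entries $\mu^{B_{[ii]}}$.

## 2. $LDL^T$ Factorization along the Central Path

The following hold throughout.

**Assumptions**

- **(H1)** $A_1,\dots,A_m$ are linearly independent and $b\neq0$.
- **(H2)** There is an *optimal pair*: $X^*,S^*\succeq0$ with $\mathcal A(X^*)=b$, $S^*\in C+\mathcal R$ and $X^*\bullet S^*=0$.

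Under (H2), any primal solution and any optimal dual slack form an optimal pair. *Strict complementarity* means that $X^*+S^*\succ0$ for some optimal pair. We use two standard facts.

- **(F1)** For a subspace $\mathcal R\subseteq\mathbb S^n$, matrices $\bar X,\bar S\succ0$ and $\mu>0$, there is exactly one pair $X,S\succ0$ with $X\in\bar X+\mathcal R^\perp$, $S\in\bar S+\mathcal R$ and $XS=\mu I$ [11].
- **(F2)** A semialgebraic vector function $f$ on $(0,\epsilon)$ has a convergent Puiseux expansion near $0$ [4]. In particular, it is differentiable for small $\mu$ and converges if it is bounded. Unless it vanishes identically near $0$, there are $a\in\mathbb Q$ and $v\ne0$ with $f=\mu^a(v+o(1))$ and $\mu f'=\mu^a(av+o(1))$.

Fix $X^0,S^0\succ0$. For $0<\mu\le1$, define $(X^\mu,\lambda^\mu,S^\mu)$ by $X,S\succ0$ and

$$
\mathcal A(X)=(1-\mu)b+\mu\mathcal A(X^0),\qquad S=(1-\mu)C+\mu S^0+\mathcal A^*(\lambda),\qquad XS=\mu I.\tag{4}
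$$

If $X^0$ and $S^0$ are feasible, this is the usual central path, up to a shift of $\lambda$. Otherwise it is the infeasible central path; see [15]. The linear equations in (4) say that

$$
X-\bar X\in\mathcal N,\quad S-\bar S\in\mathcal R,\qquad
\bar X=(1-\mu)X^*+\mu X^0,\quad \bar S=(1-\mu)S^*+\mu S^0 .\tag{5}
$$

Hence the path exists and is unique by (F1). It is semialgebraic, as are its factors and the eigenvalues and norms considered below. We often omit the superscript $\mu$.

On the path, $z_{[i]}=\mu/d_{[i]}$. Let $G=LD^{1/2}$, so that $X=GG^T$. Then (3) becomes

$$
M^\mu_{[kl]}=\mu^{-1}(G^TA_kG)\bullet(G^TA_lG)=\mu^{-1}\operatorname{tr}(A_kXA_lX).\tag{6}
$$

**Lemma 2.1.** *The matrices $X^\mu$, $S^\mu$ and $P:=\mu G^{-1}X'G^{-T}$ are bounded as $\mu\downarrow0$, and $G^TS'G=I-P$. Every optimal pair satisfies $X^*\bullet S^\mu+X^\mu\bullet S^*\lesssim\mu$.*

*Proof.* We start from the usual orthogonality relation; compare [13, 15]. By (5) and $X^*\bullet S^*=0$,

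$$
(1-\mu)(X\bullet S^*+X^*\bullet S)+\mu(X\bullet S^0+X^0\bullet S)=n\mu+\bar X\bullet\bar S\lesssim\mu .
$$

All terms on the left are nonnegative. This bounds $X$ and $S$ and proves the last assertion.

Differentiating $S=\mu X^{-1}$ gives $G^TS'G=I-P$. Put

$$
P_0=\mu G^{-1}(X^0-X^*)G^{-T},\qquad Q_0=G^T(S^0-S^*)G .
$$

These are bounded, because $\|G\|^2=\operatorname{tr}X$ and $\mu\|G^{-1}\|^2=\operatorname{tr}S$. Differentiating (5) shows that $P-P_0\in G^{-1}\mathcal NG^{-T}$ and $I-P-Q_0\in G^T\mathcal RG$. The two subspaces are orthogonal, and the sum of the two matrices is bounded. Hence $P$ is bounded. $\square$

**Lemma 2.2.** *There are rational numbers $\beta_1,\dots,\beta_n\in[0,1]$ and a constant unit lower triangular matrix $L_0$ such that, with $B=\operatorname{Diag}(\beta)$,*

$$
G(\mu)=L_0\,\mu^{B/2}H(\mu),\tag{7}
$$

*where $H(\mu)$ is lower triangular and has a nonsingular limit. The pivot $d_{[i]}$ has order $\beta_i$, and $P_{[ii]}\to\beta_i$.*

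*Proof.* The matrix $T=\mu G^{-1}G'$ is lower triangular and satisfies $T+T^T=P$. It is therefore bounded, and by (F2) it has a limit $T_0$.

For a constant row vector $q\ne0$, write $qG=\mu^{a}(v+o(1))$ with $v\neq0$. The identity $\mu(qG)'=qGT$ gives $av=vT_0$. So $a=a(q)$ is an eigenvalue of $T_0$, and only finitely many values of $a(q)$ occur.

For each $i$, choose $q_i\in e_i^T+\operatorname{span}\{e_1^T,\dots,e_{i-1}^T\}$ with $a_i=a(q_i)$ maximal, and let $v_i$ be its leading vector. We claim that the $v_i$ are linearly independent. Otherwise, since left eigenvectors for different eigenvalues are independent, there is a relation $v_i+\sum_jc_jv_j=0$ in which every $j$ satisfies $j<i$ and $a_j=a_i$. Then $a(q_i+\sum_jc_jq_j)>a_i$, contradicting the choice of $q_i$.

Let $L_0^{-1}$ have rows $q_i$, and put $\beta_i=2a_i$. This gives (7), where the limit of $H$ has rows $v_i$. The function $q_iXq_i^T$ has order $\beta_i$, and $X$ and $\mu X^{-1}$ are bounded, so $0\le\beta_i\le1$. Finally, $d_{[i]}=\mu^{\beta_i}H_{[ii]}^2$ and $P_{[ii]}=2T_{[ii]}=\mu d_{[i]}'/d_{[i]}\to\beta_i$. $\square$

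**Lemma 2.3.** *After a suitable fixed symmetric permutation of the data, $\beta_1\le\dots\le\beta_n$. In any such ordering, $L(X^\mu)$ converges to a unit lower triangular matrix $L^\circ$, and the upper triangular factor in $S^\mu=L^{-T}\operatorname{Diag}(z)L^{-1}$ converges to $(L^\circ)^{-T}$.*

*Proof.* Let $B_1$ be $B$ with its diagonal sorted increasingly. By (7), $X=F\mu^{B_1/2}W_1(\mu)\mu^{B_1/2}F^T$, where $F$ is constant and nonsingular and $W_1$ has a positive definite limit. Gaussian elimination with row exchanges gives $\Pi^TF=L_1U_1$, with $\Pi$ a permutation, $L_1$ unit lower triangular and $U_1$ upper triangular. Since $B_1$ is sorted, $\mu^{-B_1/2}U_1\mu^{B_1/2}$ has a nonsingular limit. Hence

$$
\Pi^TX\Pi=L_1\mu^{B_1/2}W_2(\mu)\mu^{B_1/2}L_1^T ,
$$

where $W_2$ has a positive definite limit. The pivots of this matrix have the orders listed in $B_1$.

In any ordering, (7) gives

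$$
(L_0^{-1}L)_{[ij]}=\mu^{(\beta_i-\beta_j)/2}H_{[ij]}/H_{[jj]}\qquad(i\ge j).\tag{8}
$$

These entries converge when $\beta$ is nondecreasing. $\square$

Replace $A_k$, $C$ and $S^0$ by $L_0^TA_kL_0$, $L_0^TCL_0$ and $L_0^TS^0L_0$, and replace $X^0$ by $L_0^{-1}X^0L_0^{-T}$. This changes $L$ into $L_0^{-1}L$ and leaves $d$, $z$, $\tilde A_k$, $M^\mu$ and $J^\mu$ unchanged. It also preserves uniqueness of solutions, nondegeneracy and strict complementarity. **In the proofs below we therefore take $L_0=I$.**

## 3. Limits of the Scaled Constraints

Give the matrix position $(i,j)$ the *weight* $(\beta_i+\beta_j)/2$. Let $V_w\subseteq\mathbb S^n$ consist of the matrices supported on positions of weight $w$, and let $Y_{(w)}$ be the component of $Y$ in $V_w$. These spaces are mutually orthogonal, and

$$
\nu_w:=\dim V_w=\#\{(i,j):i\le j,\ \beta_i+\beta_j=2w\}.
$$

The spaces $V_0$ and $V_1$ correspond to the principal blocks $\{i:\beta_i=0\}$ and $\{i:\beta_i=1\}$. Define the self-adjoint operator

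$$
\mathcal T_\mu Y=\mu^{B/2}Y\mu^{B/2}=\sum_w\mu^wY_{(w)} .
$$

With $W(\mu)=HH^T$, Lemma 2.2 gives

$$
X^\mu=\mathcal T_\mu W(\mu),\qquad S^\mu=\mu\,\mathcal T_\mu^{-1}\big(W(\mu)^{-1}\big),\qquad W(\mu)\to W\succ0 .\tag{9}
$$

**Lemma 3.1.** *The path converges to the optimal pair $X^\circ=W_{(0)}$, $S^\circ=(W^{-1})_{(1)}$. Every optimal pair lies in $V_0\times V_1$. Strict complementarity holds if and only if $\beta\in\{0,1\}^n$. The primal solution is unique if and only if $\mathcal N\cap V_0=\{0\}$, and the dual solution is unique if and only if $\mathcal R\cap V_1=\{0\}$.*

*Proof.* The limits follow from (9), and they are optimal by (4). By Lemma 2.1,

$$
(\mathcal T_\mu^{-1}X^*)\bullet W(\mu)^{-1}\lesssim1,\qquad(\mu^{-1}\mathcal T_\mu S^*)\bullet W(\mu)\lesssim1 .
$$

The matrices in parentheses are positive semidefinite, so they are bounded. This forces $X^*\in V_0$ and $S^*\in V_1$.

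Now $X^\circ$ and $S^\circ$ are positive definite on their respective blocks, which gives the criterion for strict complementarity. It also shows that small perturbations of $X^\circ$ in $\mathcal N\cap V_0$, and of $S^\circ$ in $\mathcal R\cap V_1$, remain optimal. Conversely, differences of solutions lie in these subspaces. $\square$

**Lemma 3.2.** *There are an orthonormal basis $u_1,\dots,u_m$ of $\mathbb R^m$ and weights $\alpha_1\le\dots\le\alpha_m$ such that*

$$
\hat A_k(\mu):=\mu^{-\alpha_k}\mathcal T_\mu\mathcal A^*(u_k)\ \longrightarrow\ \hat A_k\in V_{\alpha_k},
$$

*and the $\hat A_k$ are linearly independent. Put $m_w=\#\{k:\alpha_k=w\}$. Then $\sum_{v\le w}m_v$ is the dimension of the orthogonal projection of $\mathcal R$ onto $\bigoplus_{v\le w}V_v$. In particular,*

$$
m_0=\nu_0-\dim(\mathcal N\cap V_0),\qquad m_1=\dim(\mathcal R\cap V_1).\tag{10}
$$

*Proof.* For each weight $w$, let $F_w$ be the space of $y$ with $\mathcal A^*(y)_{(v)}=0$ for all $v<w$. Let $F_w^+$ be its subspace on which also $\mathcal A^*(y)_{(w)}=0$. By (H1), these spaces decrease from $\mathbb R^m$ to $\{0\}$.

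Choose an orthonormal basis of each $F_w\cap(F_w^+)^\perp$, and assign $\alpha_k=w$ to its members $u_k$. Then $\hat A_k=\mathcal A^*(u_k)_{(\alpha_k)}$. These matrices are independent because $y\mapsto\mathcal A^*(y)_{(w)}$ is injective on $F_w\cap(F_w^+)^\perp$.

Both dimensions in the statement equal $m-\dim F_w^+$. The orthogonal complement in $V_0$ of the projection of $\mathcal R$ is $\mathcal N\cap V_0$, and $\mathcal A^*(F_1)=\mathcal R\cap V_1$. This proves (10). $\square$

The next definition is purely combinatorial.

**Definition 3.3.** Let $\beta\in[0,1]^n$, let $\alpha\in[0,1]^m$ be nondecreasing, and define the counts $\nu_w$ and $m_w$ as above. The pair $(\beta,\alpha)$ is *admissible* if:

- **(P1)** $m_0\ge1$, and $m_w\le\nu_w$ for all $w$;
- **(P2)** every entry $w$ of $\beta$ with $0<w<1$ is the midpoint of two distinct entries of $\beta$, and $1\le m_w\le\nu_w-1$.

**Lemma 3.4.** *The pair $(\beta,\alpha)$ of Lemmas 2.2 and 3.2 is admissible.*

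*Proof.* Let $\hat{\mathcal R}=\operatorname{span}\{\hat A_k\}$. It is the direct sum of the spaces $\hat{\mathcal R}\cap V_w$, which have dimensions $m_w$. Thus $m_w\le\nu_w$, and both $\hat{\mathcal R}$ and $\hat{\mathcal R}^\perp$ contain all components of their elements. Since $X^*\in V_0$ and $\mathcal A(X^*)=b\ne0$, the projection of $\mathcal R$ onto $V_0$ is nonzero. Hence $m_0\ge1$.

By Lemma 3.1, the matrices

$$
\Xi(\mu):=\mathcal T_\mu^{-1}\bar X=(1-\mu)X^*+\sum_w\mu^{1-w}X^0_{(w)},\qquad
\Psi(\mu):=\mu^{-1}\mathcal T_\mu\bar S=(1-\mu)S^*+\sum_w\mu^{w}S^0_{(w)}
$$

have limits in $V_0\oplus V_1$. From (5) and (9),

$$
W(\mu)^{-1}-\Psi(\mu)\in\operatorname{span}\{\hat A_k(\mu)\},\qquad
W(\mu)-\Xi(\mu)\perp\operatorname{span}\{\hat A_k(\mu)\}.\tag{11}
$$

The limits $\hat A_k$ are independent, so we may pass to the limit in (11). Taking components gives

$$
(W^{-1})_{(w)}\in\hat{\mathcal R},\qquad W_{(w)}\in\hat{\mathcal R}^\perp\qquad(0<w<1).
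$$

Let $w\in(0,1)$ be an entry of $\beta$. Both matrices above have a positive diagonal entry, so they are nonzero and $1\le m_w\le\nu_w-1$. If $w$ were not the midpoint of two distinct entries, $V_w$ would consist of the principal block $\{i:\beta_i=w\}$ alone. Both matrices are positive definite on that block, so their inner product would be positive. This contradicts their orthogonality. $\square$

## 4. Conditioning of the Schur Complement Matrix

**Theorem 4.1.**

*(i) Suppose (H1) and (H2) hold. There is an admissible pair $(\beta,\alpha)$ of rational vectors such that $d_{[i]}(X^\mu)$ has order $\beta_i$ and the $k$th largest eigenvalue of $M^\mu$ has order $2\alpha_k-1$. With $\Sigma=\operatorname{Diag}(2\alpha_k-1)$, there is a constant orthogonal matrix $U$ such that*

$$
\mu^{-\Sigma/2}\,U^TM^\mu U\,\mu^{-\Sigma/2}\ \longrightarrow\ \hat M\succ0 .\tag{12}
$$

*(ii) Conversely, every admissible pair in $[0,1]^n\times[0,1]^m$ arises in this way from an SDP with the same $n$ and $m$ satisfying (H1) and (H2), for some $X^0,S^0\succ0$. If $m_1<\nu_1$ or $\nu_1=0$, then $X^0$ and $S^0$ can be chosen feasible, so that (4) is the usual central path.*

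*Proof.* Consider (i). Let $U$ have columns $u_k$. By (6) and (9),

$$
u_k^TM^\mu u_l=\mu^{\alpha_k+\alpha_l-1}\operatorname{tr}\big(\hat A_k(\mu)W(\mu)\hat A_l(\mu)W(\mu)\big).
$$

So (12) holds, with $\hat M$ the Gram matrix of the independent matrices $W^{1/2}\hat A_kW^{1/2}$. Consequently $c_1\mu^\Sigma\preceq U^TM^\mu U\preceq c_2\mu^\Sigma$ for small $\mu$, with $c_1,c_2>0$. Monotonicity of eigenvalues and (F2) give the stated orders. The other claims are Lemmas 2.2 and 3.4.

Consider (ii). We first construct the constraints. For each value $w$ occurring in $\beta$, let $I_w$ be the diagonal projector onto $\{i:\beta_i=w\}$. If $w\in\{0,1\}$, put $Y_w^\pm=I_w$. Otherwise use (P2) to choose $i,j$ with $\beta_i<w<\beta_j$ and $\beta_i+\beta_j=2w$, and put

$$
Y_w^\pm=I_w\pm\sqrt{\tfrac12\operatorname{tr}I_w}\,\big(e_ie_j^T+e_je_i^T\big)\in V_w .
$$

In the latter case $Y_w^+\bullet Y_w^-=0$. By (P1) and (P2), we can choose subspaces $\mathcal R_w\subseteq V_w$ of dimension $m_w$, for all weights $w$, such that:

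- $I_0\in\mathcal R_0$;
- $Y_w^+\in\mathcal R_w$ and $Y_w^-\perp\mathcal R_w$ for each entry $w\in(0,1)$ of $\beta$;
- $I_1\perp\mathcal R_1$ if $m_1<\nu_1$.

Let $\mathcal R=\bigoplus_w\mathcal R_w$, with a basis $A_k\in\mathcal R_{\alpha_k}$, and let $\mathcal N=\mathcal R^\perp$.

Next put $Y^\pm=\sum_we^{\theta w^2}Y_w^\pm$, summing over the distinct entries of $\beta$. After symmetric scaling to unit diagonal, each nonzero off-diagonal entry is a constant times

$$
\exp\big(\theta\,[\,w^2-(\beta_i^2+\beta_j^2)/2\,]\big).
$$

The quantity in brackets is negative by strict convexity. Hence $Y^\pm\succ0$ for large $\theta$. By (F1), there is $W\succ0$ with $W\in Y^-+\mathcal N$ and $W^{-1}\in Y^++\mathcal R$. Taking components gives

$$
W_{(w)}\in\mathcal N\quad(0<w<1),\qquad (W^{-1})_{(w)}\in\mathcal R\quad(0\le w<1).\tag{13}
$$

Moreover, $W_{(1)}\in\mathcal N$ if $m_1<\nu_1$ or $\nu_1=0$.

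Now define

$$
b=\mathcal A(W_{(0)}),\qquad C=(W^{-1})_{(1)},\qquad X^0=W,\qquad S^0=W^{-1}.
$$

The pair $(W_{(0)},C)$ is optimal. Also $b\ne0$, because $I_0\in\mathcal R$ and $I_0\bullet W_{(0)}>0$. By (13), the matrices $X^\mu=\mathcal T_\mu W$ and $S^\mu=\mu\mathcal T_\mu^{-1}(W^{-1})$ satisfy (4). Therefore

$$
d_{[i]}(X^\mu)=\mu^{\beta_i}d_{[i]}(W),\qquad M^\mu=\mu^{\Sigma/2}M^1\mu^{\Sigma/2},
$$

which give the prescribed orders. Finally, $S^0\in C+\mathcal R$ by (13), and $\mathcal A(X^0)=b$ whenever $W_{(1)}\in\mathcal N$. $\square$

If $n$ is not prescribed, the pivots can be eliminated from the description.

**Corollary 4.2.** *Let $\alpha\in[0,1]^m$ be nondecreasing. The numbers $2\alpha_k-1$ are the eigenvalue orders of $M^\mu$ for some SDP satisfying (H1) and (H2) if and only if $\alpha_1=0$ and each $\alpha_k\in(0,1)$ is the midpoint of two distinct members of $\{\alpha_1,\dots,\alpha_m,1\}$. Each such list occurs on the central path of a primal and dual strictly feasible SDP.*

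*Proof.* In an admissible pair, every entry of $\beta$ below $1$ is an entry of $\alpha$. Each $\alpha_k$ equals $(\beta_i+\beta_j)/2$ for some $i,j$. If $\beta_i\ne\beta_j$, this is the required representation. Otherwise (P2) supplies one.

Conversely, let $\beta$ list each member $w$ of $\{\alpha_1,\dots,\alpha_m,1\}$ exactly $m+1$ times. Then $\nu_w>m\ge m_w$ for these $w$, and Theorem 4.1(ii) applies. $\square$

**Corollary 4.3.** *Suppose (H1) and (H2) hold, and let $p=\operatorname{rank}X^\circ$. Then $\operatorname{cond}(M^\mu)$ has order $-\gamma$, where $\gamma=2\alpha_m$, and the following are true.*

*(a) $\mu M^\mu$ has a limit of rank $m_0\le p(p+1)/2$. Equality holds if and only if the primal solution is unique.*

*(b) $\gamma=0$ if and only if the matrices $X^\circ A_kX^\circ$ are linearly independent. Otherwise $\gamma\ge1$. In particular, $\gamma\geq1$ if $m>p(p+1)/2$.*

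*(c) $\gamma=2$ if and only if the dual solution is not unique. Otherwise $\gamma\le2-2^{2-\min(m,n)}$, and this bound is attained for every $m=n\ge2$.*

*(d) Over all sizes, the possible values of $\gamma$ are exactly $0$ and the rationals in $[1,2]$. All occur on central paths of strictly feasible SDPs.*

*Proof.* The formula for $\gamma$ follows from $\alpha_1=0$. Part (a) follows from (10), (12) and Lemma 3.1, since $\nu_0=p(p+1)/2$. The first assertion of (c) follows from (10) and Lemma 3.1. Also, $\gamma=0$ means that $y\mapsto\mathcal A^*(y)_{(0)}$ is injective, which is the independence condition in (b).

Let $0=w_0<\dots<w_\ell$ be the distinct entries of $\beta$ below $1$. All of them are entries of $\alpha$. If $\ell=0$, then $\alpha_m\in\{0,\frac12,1\}$. If $\ell\ge1$, then (P2) makes $w_\ell$ the midpoint of $1$ and a nonnegative number, so $\alpha_m\ge w_\ell\ge\frac12$. This proves (b).

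For the bound in (c), (P2) gives $w_j\le(w_{j-1}+1)/2$, so $1-w_\ell\ge2^{-\ell}$. Suppose $\alpha_m<1$. There are two cases.

- If $\alpha_m=w_\ell$, then $\ell+1\le\min(m,n)$ and $1-\alpha_m\ge2^{-\ell}$.
- If $\alpha_m>w_\ell$, then $1$ occurs in $\beta$. Hence $\ell+2\le\min(m,n)$, and $\alpha_m\le(1+w_\ell)/2$ gives $1-\alpha_m\ge2^{-\ell-1}$.

Both cases give the bound. For $m=n$, it is attained by the admissible pair

$$
\beta=(0,\tfrac12,\tfrac34,\dots,1-2^{2-n},1),\qquad\alpha=(0,\tfrac12,\tfrac34,\dots,1-2^{2-n},1-2^{1-n}).
$$

For (d), take positive integers $h,q$ with $\frac12\le h/q\le1$ and apply Corollary 4.2 to $\alpha=(0,\frac1q,\dots,\frac hq)$. Each entry other than the first and last is the midpoint of its neighbors. If $h<q$, the last is the midpoint of $(2h-q)/q$ and $1$. This gives $\gamma=2h/q$, and $\alpha=(0)$ gives $\gamma=0$. $\square$

For instance, when $m=3$ the possible values of $\gamma$ are $0$, $1$, $\frac43$, $\frac32$ and $2$.

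The method does not evaluate $M$ exactly on the path. The next result transfers the eigenvalue estimates to nearby iterates.

**Proposition 4.4.** *Let $X,S\succ0$ satisfy the two linear equations in (4) for some $\mu\in(0,1]$, and let $z>0$. Suppose the numbers $d_{[i]}(X)z_{[i]}/\mu$ and the eigenvalues of $XS/\mu$ lie in $[\Gamma^{-1},\Gamma]$. With $\zeta=n(1+\Gamma)$, the matrix (3) satisfies*

$$
\Gamma^{-3}\zeta^{-2}M^\mu\preceq M\preceq\Gamma\zeta^2M^\mu .
$$

*Proof.* Orthogonality gives $X\bullet S^\mu+X^\mu\bullet S=X\bullet S+n\mu\le\zeta\mu$. Hence $X\preceq\zeta X^\mu$ and $S\preceq\zeta S^\mu$, and so

$$
X\succeq(\mu/\Gamma)S^{-1}\succeq(\Gamma\zeta)^{-1}X^\mu .
$$

With $Y=\mathcal A^*(y)$ and $G$ the Cholesky factor of $X$, formula (3) reads

$$
y^TMy=\sum_{i,j}\frac{(G^TYG)_{[ij]}^2}{d_{[\max(i,j)]}\,z_{[\max(i,j)]}} .
$$

This is within a factor $\Gamma$ of $\mu^{-1}\operatorname{tr}(YXYX)$. The latter is monotone and homogeneous of degree two in $X\succeq0$, so the claim follows from (6). $\square$

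**Example 4.5.** Minimize $X_{[44]}$ over $X\succeq0$ in $\mathbb S^4$, subject to

$$
X_{[11]}=1,\qquad X_{[22]}+2X_{[13]}=0,\qquad X_{[33]}+2X_{[24]}=0 .
$$

With $t=(\mu/4)^{1/3}$, multiplication verifies that the central path is

$$
X^\mu=\begin{bmatrix}1&0&-2t&0\\0&4t&0&-4t^2\\-2t&0&8t^2&0\\0&-4t^2&0&8t^3\end{bmatrix},\qquad
S^\mu=\begin{bmatrix}8t^3&0&2t^2&0\\0&2t^2&0&t\\2t^2&0&t&0\\0&t&0&1\end{bmatrix}.
$$

Here $\beta=(0,\frac13,\frac23,1)$ and $\alpha=(0,\frac13,\frac23)$. Both solutions are unique. The eigenvalues of $M^\mu$ have orders $-1$, $-\frac13$ and $\frac13$, so $\gamma=\frac43$.

If the third index is placed first, $L$ contains the entry $X_{[13]}/X_{[33]}=-1/(4t)$, which diverges. Thus the reordering in Lemma 2.3 cannot be omitted.

## 5. Conditioning of the Lifted System

In this section $\beta_1\le\dots\le\beta_n$, as permitted by Lemma 2.3. Then $L$, $d$ and $z$ converge, so $J^\mu$ converges to a nonzero operator $J^\circ$. Introduce the scaled matrices

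$$
x=D^{-1/2}\widetilde{\Delta X}D^{-1/2},\qquad s=\mu^{-1}D^{1/2}\Delta ZD^{1/2}.
$$

The last equation of (2) becomes

$$
(x+s)_{[ij]}=\mu^{-1}\sqrt{d_{[j]}/d_{[i]}}\;R_{c[ij]}\qquad(i\le j).\tag{14}
$$

If $R_d=0$ and $r_p=0$, then $x\in G^{-1}\mathcal NG^{-T}$ and $s\in G^T\mathcal RG$, so $x\perp s$. In particular, $J^\mu$ is nonsingular for $\mu>0$. By (F2), $\|(J^\mu)^{-1}\|$ and $\operatorname{cond}(J^\mu)$ have a common order $-\kappa$, with $\kappa\ge0$ rational.

Let $\omega$ be the least $w$ with $m_w<\nu_w$, and put $\omega=1$ if there is none. By Lemma 3.1 and (10), the primal solution is unique exactly when $\omega>0$. The dual solution is unique exactly when $\alpha_m<1$.

**Lemma 5.1.**

*(a) $\kappa\le\max(\alpha_m,1-\omega)$.*

*(b) $\kappa\ge\max(\beta_i,1-\beta_i)$ whenever $0<\beta_i<1$.*

*(c) $\kappa=1$ if $\alpha_m=1$ or $\omega=0$.*

*Proof.* Consider (a). Choose $X_p$ with $\tilde{\mathcal A}(X_p)=r_p$ and $\|X_p\|\lesssim\|r_p\|$. Subtracting $(X_p,0,-R_d)$ from the unknowns reduces (2) to the case $R_d=0$, $r_p=0$. It changes $R_c$ by at most a constant times $\|R_d\|+\|r_p\|$.

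In the reduced case, put $Y_N=L\widetilde{\Delta X}L^T\in\mathcal N$ and $Y_R=\mathcal A^*(\Delta\lambda)\in\mathcal R$. Then

$$
x=H^{-1}(\mathcal T_\mu^{-1}Y_N)H^{-T},\qquad s=\mu^{-1}H^T(\mathcal T_\mu Y_R)H .
$$

Since $x\perp s$ and $d_{[j]}\lesssim d_{[i]}$ for $i\le j$, equation (14) gives $\|x\|+\|s\|\lesssim\mu^{-1}\|R_c\|$.

By Lemma 3.2, the projection of $\mathcal R$ onto $\bigoplus_{w\le\alpha_m}V_w$ is injective, and its projection onto $\bigoplus_{w<\omega}V_w$ is surjective. The second statement means that an element of $\mathcal N$ is determined by its components of weight at least $\omega$. Therefore

$$
\|\mathcal T_\mu Y_R\|\gtrsim\mu^{\alpha_m}\|Y_R\|,\qquad\|\mathcal T_\mu^{-1}Y_N\|\gtrsim\mu^{-\omega}\|Y_N\| .
$$

It follows that $\|Y_R\|\lesssim\mu^{-\alpha_m}\|R_c\|$ and $\|Y_N\|\lesssim\mu^{\omega-1}\|R_c\|$. Since $L$ and $L^{-1}$ are bounded, (a) follows.

Consider (b). Substitute the velocity of the path,

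$$
(\widetilde{\Delta X},\Delta\lambda,\Delta Z)=(L^{-1}X'L^{-T},\ \lambda',\ L^TS'L),
$$

into (2). By Lemma 2.1, $x=P/\mu$ and $s=(I-P)/\mu$. By (4) and (14), the right hand side is

$$
R_d=L^T(C-S^0)L,\qquad r_p=\mathcal A(X^0)-b,\qquad R_c=I,
$$

which is bounded. On the other hand,

$$
\widetilde{\Delta X}_{[ii]}=d_{[i]}P_{[ii]}/\mu,\qquad\Delta Z_{[ii]}=(1-P_{[ii]})/d_{[i]} .
$$

Since $P_{[ii]}\to\beta_i\in(0,1)$, these entries have orders $\beta_i-1$ and $-\beta_i$. This proves (b).

Consider (c). By (a), it suffices to show $\kappa\ge1$. When $R_d=R_c=0$, the solution has $\Delta\lambda=-(M^\mu)^{-1}r_p$. If $\alpha_m=1$, the claim follows from Theorem 4.1.

If $\omega=0$, take $0\ne Y\in\mathcal N\cap V_0$ and solve (2) with $R_d=L^{-1}YL^{-T}$, $r_p=0$ and $R_c=0$. Then $x=-s$, and $x$ is the orthogonal projection of $\mu^{-1}D^{1/2}R_dD^{1/2}$ onto $G^{-1}\mathcal NG^{-T}$. This subspace contains the bounded matrix

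$$
x_Y=D^{-1/2}R_dD^{-1/2}=H^{-1}YH^{-T}.
$$

Thus $x\bullet x_Y=\mu^{-1}\|R_d\|^2$, and so $\|x\|\gtrsim\mu^{-1}$. Consequently $R_d\bullet\widetilde{\Delta X}=\mu\|x\|^2\gtrsim\mu^{-1}$. Since $R_d$ is bounded, $\kappa\ge1$. $\square$

These bounds do not exclude values of $\kappa$ just above $1/2$. For that we need information beyond the leading terms of the path.

**Lemma 5.2.** *If $\beta\in\{0,\frac12,1\}^n$, then $4\kappa$ is an integer.*

*Proof.* Put $\tau=\mu^{1/4}$. All weights are multiples of $\frac14$, so $\hat A_k(\mu)$, $\Xi(\mu)$ and $\Psi(\mu)$ are polynomials in $\tau$. By (11), $W(\mu)^{-1}=\Psi(\mu)+\sum_ly_{[l]}\hat A_l(\mu)$ for a convergent vector $y=y(\mu)$ that solves

$$
\hat A_k(\mu)\bullet\Big[\Big(\Psi(\mu)+\sum_ly_{[l]}\hat A_l(\mu)\Big)^{-1}-\Xi(\mu)\Big]=0,\qquad k=1,\dots,m .
$$

At the limit point, the Jacobian of this system with respect to $y$ is $-\hat M$, which is nonsingular. By the analytic implicit function theorem, $y$ is analytic in $\tau$ at $0$. So are $W(\mu)$ and its Cholesky factor $H$.

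By (8), and since $d_{[i]}=\mu^{\beta_i}H_{[ii]}^2$ and $z_{[i]}=\mu^{1-\beta_i}H_{[ii]}^{-2}$, the operator $J^\mu$ is analytic in $\tau$. The entries of its inverse are then meromorphic in $\tau$, which proves the claim. $\square$

**Theorem 5.3.** *Suppose (H1) and (H2) hold and the pivot orders are nondecreasing. Then $\operatorname{cond}(J^\mu)$ has order $-\kappa$, with $\kappa$ rational, and exactly one of the following applies.*

*(i) Both solutions are unique, strict complementarity holds, and $\kappa=0$.*

*(ii) Both solutions are unique, strict complementarity fails, and either $\kappa=\frac12$ or $\frac23\le\kappa<1$.*

*(iii) The primal or the dual solution is not unique, and $\kappa=1$.*

*Every number in $\{0,\frac12\}\cup(\mathbb Q\cap[\frac23,1])$ is the value of $\kappa$ on the central path of some primal and dual strictly feasible SDP.*

*Proof.* Case (iii) is Lemma 5.1(c).

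Consider (i), for which we argue as in [2, 16]. Here $\beta\in\{0,1\}^n$, and $L^\circ$ is block diagonal by (8). Let $(\widetilde{\Delta X},\Delta\lambda,\Delta Z)\in\ker J^\circ$. The last equation of (2) gives $\Delta Z_{(0)}=0$ and $\widetilde{\Delta X}_{(1)}=0$. In each position of weight $\frac12$, it makes the entry of $\Delta Z$ a negative multiple of the entry of $\widetilde{\Delta X}$. The first two equations give $\widetilde{\Delta X}\bullet\Delta Z=0$, so these entries vanish. Hence

$$
L^\circ\widetilde{\Delta X}(L^\circ)^T\in\mathcal N\cap V_0,\qquad (L^\circ)^{-T}\Delta Z(L^\circ)^{-1}=\mathcal A^*(\Delta\lambda)\in\mathcal R\cap V_1 .
$$

Both spaces are zero by Lemma 3.1. So $J^\circ$ is nonsingular and $\kappa=0$.

Consider (ii). Lemma 5.1(a) and (b) give $\frac12\le\kappa<1$. Suppose $\kappa<\frac23$. By Lemma 5.1(b), every entry of $\beta$ in $(0,1)$ lies in $(\frac13,\frac23)$. By (P2), the smallest such entry is the midpoint of $0$ and an entry larger than $\frac23$, which must be $1$. The smallest entry is therefore $\frac12$, and symmetrically so is the largest. Lemma 5.2 now gives $\kappa=\frac12$.

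It remains to realize the values, for which we use Theorem 4.1(ii). With $\alpha=(0)$, the choices $\beta=(0,1)$ and $\beta=(0,0)$ give $\kappa=0$ and $\kappa=1$, respectively.

For the other values, let $a=h/q$ be $\frac12$ or a rational in $(0,\frac13]$. Let $\beta$ list, in increasing order, the numbers $0$, $1$ and all multiples of $1/q$ in $[a,1-a]$. The entry $a$ is the midpoint of $0$ and $2a$, and $1-a$ is the midpoint of $1-2a$ and $1$. Every entry between them is the midpoint of its neighbors. Define $\alpha$ by

$$
m_w=\begin{cases}\nu_w&\text{if }w<a,\\ 1&\text{if }w\in[a,1-a]\text{ is an entry of }\beta,\\ 0&\text{otherwise.}\end{cases}
$$

Each entry $w\in(0,1)$ of $\beta$ has $\nu_w\ge2$, so the pair is admissible. It satisfies $m_1<\nu_1$, $\omega=a$ and $\alpha_m=1-a$. The upper and lower bounds of Lemma 5.1 then coincide, and $\kappa=1-a$. $\square$

**Remark 5.4.** Primal nondegeneracy of $X^*$ means that no nonzero $Y\in\mathcal R$ satisfies $X^*Y=0$ [1]. Since $X^*\in V_0$, every nonzero element of $\mathcal R$ then has a nonzero component of weight at most $\frac12$. Hence $\alpha_m\le\frac12$. In the same way, dual nondegeneracy gives $\omega\ge\frac12$.

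Thus, under primal nondegeneracy and $m>p(p+1)/2$, the condition number of $M^\mu$ has order exactly $-1$, with or without strict complementarity. If both nondegeneracy conditions hold and strict complementarity fails, Lemma 5.1 gives $\kappa=\frac12$.

## 6. Conclusions

For SDPs satisfying (H1) and (H2), we have characterized the joint orders of the pivots and of the eigenvalues of the Schur complement matrix. We have also found all possible growth exponents for the condition numbers of that matrix and, in a suitable ordering, of the lifted Newton system. The cases covered by [16, Theorem 6.3] correspond to $\gamma\in\{0,1\}$ and $\kappa=0$.

The asymptotic constants depend on the data. The ordering in Lemma 2.3 and the basis in (12) depend on the limiting behavior of the path, and we have not given a procedure for computing them during the iterations. Such a procedure would turn (12) into a preconditioner for degenerate problems.
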